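\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem*{theorem*}{Main theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{A complex interpolation approach for exact conversion of compound quantum sources}
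\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compound quantum source emits copies of one of the states $\rho_1,\ldots,\rho_s$, and the index is unknown. We determine the optimal rate $m/n$ at which a single quantum channel can convert $\rho_i^{\otimes n}$ exactly into $\tau_i^{\otimes m}$ for every $i$. The result holds for all finite families of full rank states in finite dimension, with the $\rho_i$ distinct. No commutativity is assumed. It is a quantum version of Blackwell's comparison of experiments in large samples. The rate is an infimum of ratios of single-copy divergences, which are indexed by labellings of the arcs of a circle. It follows that these divergences generate every additive divergence of $s$ full rank states that obeys data processing. The proof solves the problem first with a map that need not be positive, and then removes its negative part at a vanishing cost in rate.
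\end{abstract}

\section{Introduction}

Most protocols of quantum information theory are designed for a known state or channel. In the compound setting only a list of $s$ candidates is known, and one operation has to serve all of them.

Anshu, Jain and Warsi \cite{AJW} exhibited two sides of this requirement. Their union of projectors merges tests that must accept different states, and yields near optimal codes for compound channels. They also showed, using \cite{BBH}, that in general no test rejects every alternative with the optimal exponent (see also \cite{MSW,FVK}). Thus, once exponentially small probabilities matter, the power of a party who does not know the index depends on how the candidates fail to commute.

We study this dependence in a form that is not tied to any one task. Given families $\rho=(\rho_1,\ldots,\rho_s)$ and $\tau=(\tau_1,\ldots,\tau_s)$, let $R(\rho\to\tau)$ be the supremum of $m/n$ over all channels $\Lambda$ with
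\begin{equation}\label{eq:task}
\Lambda(\rho_i^{\otimes n})=\tau_i^{\otimes m}\qquad\text{for all } i.
\end{equation}
Such a channel turns every test or decoder for the second source into one for the first, with the same error probabilities, however small they are. Exactness is essential. If a vanishing error in trace distance is allowed, one can identify $i$ and the rate is infinite.

\medskip
\noindent{\bf Comparison of experiments in large samples:} For commuting states, Equation \eqref{eq:task} is Blackwell's order \cite{Blackwell} applied to repeated experiments. The rate was found by Mu, Pomatto, Strack and Tamuz \cite{MPST} for $s=2$, and the conditions for general $s$ by Farooq, Fritz, Haapasalo and Tomamichel \cite{FFHT}. For quantum states, Fritz's theory of preordered semirings \cite{Fritz,Haapasalo} expresses the answer through additive monotones, but does not say what they are. Explicit conditions are known for pairs of flat states \cite{VTH}, and for pairs in which one state may be converted approximately \cite{WW,BST}. Bunth and Vrana \cite{BV} treat a relaxation for larger families, where the monotones are again implicit in the noncommutative case. Matrix geometric means supply some of them \cite{BV,FMVW}. The closest recent work is the preprint \cite{Pairs}, which characterizes additive quantum R\'enyi divergences of two states. We do not use it, and we claim novelty only for $s\ge3$.

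\medskip
\noindent{\bf Our results:} Put $\rho_0=\id$. Cut the unit circle into finitely many arcs and give each arc two labels $a,b\in\{0,\ldots,s\}$. We call this a \emph{loop} $w$. Factorize $\rho_a=\Phi\Phi^\dagger$ and $\rho_b=\Psi^\dagger\Psi$ on the circle, where $\Phi,\Psi$ and their inverses are bounded and analytic in the disc. Let $1/p$ be the average of the fractions of the circle on which $a=0$ and on which $b=0$, and let $1/q=1-1/p$. The \emph{loop divergences} are
\begin{equation}\label{eq:div}
\D_{w,0}(\rho)=-\log\|\Psi(0)\Phi(0)\|_q,\qquad
\D_{w,i}(\rho)=\log\|\Phi(0)^{-1}\rho_i\Psi(0)^{-1}\|_p\quad(1\le i\le s).
\end{equation}

\begin{theorem*}
Let $\rho,\tau$ be families of $s$ full rank states in finite dimension, with the $\rho_i$ distinct. Then
\[
R(\rho\to\tau)=\inf\frac{\D_{w,c}(\rho)}{\D_{w,c}(\tau)},
\]
where the infimum is over all loops $w$ and $0\le c\le s$ with $\D_{w,c}(\tau)>0$.
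\end{theorem*}

This combines Theorems \ref{thm:ach} and \ref{thm:conv}. Each divergence involves one copy of the states. There are infinitely many loops, and we do not claim an efficient algorithm for the infimum.

\medskip
\noindent\emph{From signed maps to channels:} We first obtain a linear map that satisfies Equation \eqref{eq:task} and is a difference of two completely positive maps of subexponential size. Its positive part then yields a completely positive solution with exponentially small error. A polynomial identity (Lemma \ref{lem:exact}) combines the two into an exact channel.

Several ingredients are borrowed. The norms in Equation \eqref{eq:div} come from complex interpolation of families of norms \cite{CCRSW}, and Beigi \cite{Beigi} used interpolation to prove data processing. Extending powers of a polynomial from a subvariety at subexponential cost is a device from arithmetic geometry \cite{SZhang,Randriam}. We also use Keyl's measurement \cite{Keyl} and Carleman's quenching functions \cite{Aizenberg}. Polynomial identities play a related role in \cite{Fritz}.

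\medskip
\noindent\emph{Consequences:} On full rank families, every additive quantity that obeys data processing is a limit of nonnegative combinations of loop divergences (Corollary \ref{cor:all}). Any conversion achieved by a trace preserving $2$-positive map is achieved by channels at every rate below $1$ (Corollary \ref{cor:two}). This fails for positive maps: some triples of qubit states cannot be converted into their transposes at rate $1$. We also obtain the exact simulation rate between covariant compound channels with full rank Choi states (Corollary \ref{cor:chan}).

\section{Preliminaries}

Logarithms are natural, $\|\cdot\|_p$ is the Schatten norm, $\|\cdot\|=\|\cdot\|_\infty$, $H$ is the Shannon entropy and $\F(\sigma,\omega)=\|\sqrt\sigma\sqrt\omega\|_1$. CP means completely positive. Integrals over the unit circle use the uniform probability measure. A \emph{family} is an $s$-tuple of full rank states. The families $\rho$ and $\tau$ act on $\C^d$ and $\C^{d'}$, and we set $\rho_0=\id$ and $\tau_0=\id$. Tensor products of families are taken index by index. We fix $\kappa\ge2$ such that all their eigenvalues are at least $1/\kappa$.

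\begin{fact}[Spectral factorization, \cite{WM}]\label{f:wm}
Let $A$ be a measurable positive definite matrix function on the circle, with $A$ and $A^{-1}$ bounded. There are matrix functions $\Phi,\Psi$, bounded and analytic in the disc together with their inverses, such that $A=\Phi\Phi^\dagger=\Psi^\dagger\Psi$ almost everywhere on the circle. They are unique up to a constant unitary on the right of $\Phi$ and on the left of $\Psi$.
\end{fact}

\begin{fact}[Poletsky's theorem, \cite{Poletsky}]\label{f:pol}
Let $\phi:\C^N\to[-\infty,\infty)$ be upper semicontinuous. Let $u(z)$ be the infimum of $\int\phi(f(\zeta))$ over maps $f$ analytic near the closed disc with $f(0)=z$. Then $u$ is plurisubharmonic or identically $-\infty$.
\end{fact}

\begin{fact}[Cartan's extension theorem, \cite{Hormander}]\label{f:cartan}
If $u$ is plurisubharmonic on $\C^N$, then $\Omega=\{u<0\}$ is open and pseudoconvex. If $\Sigma$ is a closed analytic subset of $\Omega$, then every function analytic near $\Sigma$ agrees on $\Sigma$ with a function analytic on $\Omega$.
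\end{fact}

\begin{definition}
A loop is a function $w=(a,b)$ from the circle to $\{0,\ldots,s\}^2$ that is constant on each of finitely many arcs. Put $t_0=1/2$ and $t_i=0$ for $i\ge1$, and let $1/p=\int(t_a+t_b)$ and $1/q=1-1/p$. Factorize $\rho_a=\Phi\Phi^\dagger$ and $\rho_b=\Psi^\dagger\Psi$ by Fact \ref{f:wm}. Define
\[
\|Z\|_{\rho,w}=\|\Phi(0)^{-1}Z\Psi(0)^{-1}\|_p,\qquad
\|W\|^*_{\rho,w}=\|\Psi(0)W\Phi(0)\|_q .
\]
\end{definition}

These norms are dual under the pairing $\Tr[WZ]$. Equation \eqref{eq:div} reads $\D_{w,0}(\rho)=-\log\|\id\|^*_{\rho,w}$ and $\D_{w,i}(\rho)=\log\|\rho_i\|_{\rho,w}$. We identify a pair of labels $ab$ with the constant loop, for which $\Phi=\rho_a^{1/2}$ and $\Psi=\rho_b^{1/2}$.

For example, suppose that $a=1$ on a fraction $u$ of the circle, $b=2$ on a fraction $v$, and both vanish elsewhere. Then
\[
\D_{w,0}=-\log\|\rho_2^{v/2}\rho_1^{u/2}\|_{2/(u+v)},\qquad
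\D_{w,1}=\log\|\rho_1^{1-u/2}\rho_2^{-v/2}\|_{2/(2-u-v)},
\]
which are multiples of $\alpha$-$z$ divergences \cite{AD,HZhang}. For commuting states, general loops give the multivariate R\'enyi divergences of \cite{FFHT}.

The next lemma is an instance of \cite{CCRSW}. We include its short proof.

\begin{lemma}\label{lem:interp}
The following hold for $\|\cdot\|_{\rho,w}$, and likewise for the dual norms.
\begin{enumerate}
\item Every $Z$ is the value at $0$ of a bounded analytic function with $\|Z(\zeta)\|_{\rho,w(\zeta)}\le\|Z\|_{\rho,w}$ almost everywhere on the circle.
\item Every bounded analytic $Z(\cdot)$ satisfies $\log\|Z(0)\|_{\rho,w}\le\int\log\|Z(\zeta)\|_{\rho,w(\zeta)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $1/p(\zeta)=t_{a(\zeta)}+t_{b(\zeta)}$. On the circle, $\|Z\|_{\rho,w(\zeta)}=\|\Phi(\zeta)^{-1}Z\Psi(\zeta)^{-1}\|_{p(\zeta)}$. Assume $\|Z\|_{\rho,w}=1$, and let $T=\Phi(0)^{-1}Z\Psi(0)^{-1}=\sum_l\sigma_lu_lv_l^\dagger$ be a singular value decomposition with $0<\sigma_l\le1$. If $p=\infty$, put $T(\zeta)=T$. Otherwise let $h$ be the analytic function with $h(0)=1/p$ whose real part is the Poisson integral of $1/p(\zeta)$, and put $T(\zeta)=\sum_l\sigma_l^{ph(\zeta)}u_lv_l^\dagger$. Then $T(\cdot)$ is bounded and $\|T(\zeta)\|_{p(\zeta)}\le1$ on the circle. So $Z(\cdot)=\Phi T\Psi$ proves the first part. The dual norms are treated in the same way.

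For the second part, choose $W$ of dual norm $1$ with $\Tr[WZ(0)]=\|Z(0)\|_{\rho,w}$. Extend it by the first part, and apply Jensen's inequality $\log|g(0)|\le\int\log|g|$ to $g(\zeta)=\Tr[W(\zeta)Z(\zeta)]$.
\end{proof}

\noindent{\bf Types:} Schur--Weyl duality gives $(\C^d)^{\otimes n}=\bigoplus_\lambda\cV_\lambda\otimes\cW_\lambda$, where $\lambda$ runs over Young diagrams with $n$ boxes and at most $d$ rows. Permutations act on $\cW_\lambda$. Let $f_\lambda=\dim\cW_\lambda$, and let $v_\lambda\in\cV_\lambda$ be a highest weight vector. A \emph{type} of length $n$ is a pair $x=(\lambda,U)$ with $U$ unitary on $\C^d$. Put $\hat x=U\,\mathrm{diag}(\lambda/n)U^\dagger$, and let $\Pi_x$ project onto $U^{\otimes n}(v_\lambda\otimes\cW_\lambda)$. The measure $dx$ is $\dim\cV_\lambda$ times Haar measure, summed over $\lambda$. We write $\Sym$ for the average of an operator over permutations.

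\begin{fact}[See \cite{GW,Keyl,Haah}]\label{f:sw}
The operators $Z^{\otimes n}$ span the permutation invariant operators. Moreover:
\begin{enumerate}
\item[(a)] $\int\Pi_x\,dx=\id$, $\int dx\le\poly(n)$ and $e^{nH(\lambda/n)}/\poly(n)\le f_\lambda\le e^{nH(\lambda/n)}$.
\item[(b)] $\hat x^{\otimes n}\Pi_x=e^{-nH(\lambda/n)}\Pi_x$, so that $\Pi_x/f_\lambda\preceq\poly(n)\hat x^{\otimes n}$. If $K$ is permutation invariant, then $\Pi_xK\Pi_x$ is a multiple of $\Pi_x$.
\item[(c)] $f_{\lambda'+\lambda''}\,\Sym(\Pi_{(\lambda',U)}\otimes\Pi_{(\lambda'',U)})=f_{\lambda'}f_{\lambda''}\,\Pi_{(\lambda'+\lambda'',U)}$.
\item[(d)] $\Tr[\Pi_x\sigma^{\otimes n}]\le\F(\hat x,\sigma)^{2n}$ for every state $\sigma$.
\item[(e)] If $K\succeq0$ is permutation invariant, then $\|K\|\le\poly(n)\max_\sigma\Tr[K\sigma^{\otimes n}]$.
\end{enumerate}
\end{fact}
\begin{proof}
The first statement, (a) and (b) are standard. So is the formula $\Tr[\Pi_xZ^{\otimes n}]=f_\lambda\prod_l\Delta_l(U^\dagger ZU)^{\lambda_l-\lambda_{l+1}}$, where $\Delta_l$ is the $l$-th leading principal minor and $\lambda_{d+1}=0$. It gives (c). For (d), let $z_1\ge z_2\ge\cdots$ be the eigenvalues of $(\hat x^{1/2}\sigma\hat x^{1/2})^{1/2}$, which sum to $\F=\F(\hat x,\sigma)$. On $\cV_\lambda$ the operator $(\hat x^{1/2}\sigma\hat x^{1/2})^{\otimes n}$ has norm $\prod_lz_l^{2\lambda_l}\le\F^{2n}e^{-2nH(\lambda/n)}$. Take its trace against $\Pi_x$ and use (a) and (b). For (e), apply (a) and (b) to $\|K\|\le\int f_\lambda^{-1}\Tr[K\Pi_x]\,dx$.
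\end{proof}

To \emph{split} $x=(\lambda,U)$ in proportion $t\in(0,1)$, define $\lambda'$ by $\lambda'_l-\lambda'_{l+1}=\lceil t(\lambda_l-\lambda_{l+1})\rceil$. Then $\lambda''=\lambda-\lambda'$ is also a diagram. Put $x'=(\lambda',U)$ and $x''=(\lambda'',U)$. The length of $x'$ lies in $[tn,tn+d^2]$. If $t$ stays away from $0$ and $1$, then uniformly in $x$,
\begin{equation}\label{eq:split}
\hat x'=\hat x+o(1),\qquad \hat x''=\hat x+o(1),\qquad f_\lambda/(f_{\lambda'}f_{\lambda''})=e^{o(n)}.
\end{equation}

\noindent{\bf Symmetric maps:} A linear map $\Lambda$ from operators on $(\C^d)^{\otimes n}$ to operators on $(\C^{d'})^{\otimes m}$ has \emph{size} $(n,m)$. It is \emph{symmetric} if it is unchanged by permuting the inputs and, independently, the outputs. The \emph{symbol}
\[
p_\Lambda(Z,W)=\Tr[W^{\otimes m}\Lambda(Z^{\otimes n})]
\]
identifies symmetric maps with polynomials that are homogeneous of bidegree $(n,m)$. We write $\Lambda\Gamma$ for the symmetrization of $\Lambda\otimes\Gamma$. Its symbol is $p_\Lambda p_\Gamma$, so this product is commutative and associative. It preserves complete positivity. In particular $\Tr^k$ is the map of size $(k,0)$ that discards $k$ inputs.

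\begin{fact}\label{f:kernel}
The formula $k_\Lambda(X,Y;X',Y')=p_\Lambda(XX'^\dagger,Y'^\dagger Y)$ is a bijection from symmetric maps onto those kernels $\sum c_{lj}\,g_l(X,Y)\overline{g_j(X',Y')}$ that are invariant under applying $(X,Y)\mapsto(XU,VY)$ to both arguments. Here the $g_l$ have bidegree $(n,m)$, and $U,V$ are unitary. The map is CP if and only if the kernel is positive semidefinite.
\end{fact}
\noindent This is the decomposition of the symmetric subspace of $(\C^d\otimes\C^d)^{\otimes n}$ as $\bigoplus_\lambda\cV_\lambda\otimes\cV_\lambda$ \cite{GW}. The Choi operator and the kernel have the same blocks on $\cV_\lambda\otimes\cV_\mu$, with different multiplicities.

\begin{definition}
The marginals of a map $\Lambda$ of size $(n,m)$ are
\[
M_0(\Lambda)=\Lambda^\dagger(\id),\qquad
M_i(\Lambda)=(\tau_i^{-1/2})^{\otimes m}\Lambda(\rho_i^{\otimes n})(\tau_i^{-1/2})^{\otimes m}\quad(1\le i\le s).
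\]
Put $|\Lambda|_c=\|M_c(\Lambda)\|$ and $|\Lambda|=\max_c|\Lambda|_c$. The map is exact if all its marginals equal $\id$.
\end{definition}

An exact CP map is precisely a channel that satisfies Equation \eqref{eq:task}. We have $M_c(\Lambda\Gamma)=\Sym(M_c(\Lambda)\otimes M_c(\Gamma))$, so each $|\cdot|_c$ is submultiplicative.

For operators $A$ on the input and $B$ on the output, put $\Lambda^{A,B}(Z)=B\Lambda(AZA^\dagger)B^\dagger$. Let $[A]_c=\|(\rho_c^{-1/2})^{\otimes n}A(\rho_c^{1/2})^{\otimes n}\|$, and define $[B]_c$ in the same way with $\tau_c$.

\begin{fact}\label{f:sandwich}
If $\Lambda$ is CP, then $|\Lambda^{A,B}|_c\le[A]_c^2[B]_c^2|\Lambda|_c$. If $[A]_c,[A']_c,[B]_c,[B']_c\le C$ and $[A-A']_c,[B-B']_c\le\xi$, then $|\Lambda^{A,B}-\Lambda^{A',B'}|_c\le4C^3\xi|\Lambda|_c$.
\end{fact}
\begin{proof}
Let $K_l$ be Kraus operators. Then $M_0=K^\dagger K$ for the column $K=(K_l)_l$, and $M_i=KK^\dagger$ for the row $K=((\tau_i^{-1/2})^{\otimes m}K_l(\rho_i^{1/2})^{\otimes n})_l$. Passing to $\Lambda^{A,B}$ multiplies $K$ on its two sides by operators of norms $[B]_c$ and $[A]_c$. Both bounds follow.
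\end{proof}

\section{From signed maps to channels}

In this section the $\rho_i$ are distinct. By tomography there is a POVM $\{E_i\}$ on $\ell$ copies such that $\Tr[E_i\rho_j^{\otimes\ell}]$ decays exponentially in $\ell$ for $i\ne j$. The constants depend only on $d$ and on a lower bound for the distances between the $\rho_i$. This allows us to realize any nearly exact list of marginals, at a constant factor in the number of inputs.

\begin{lemma}\label{lem:costly}
There is an integer $L$, depending only on $s,d,\kappa$ and that lower bound, with the following property. Let $\Gamma$ be a Hermiticity preserving symmetric map of size $(n,m)$, with $m\ge1$ and $\|M_c(\Gamma)-\id\|\le1/2$ for all $c$. Then some symmetric CP map of size $(n+Lm,m)$ has the same marginals as $\Gamma\,\Tr^{Lm}$.
\end{lemma}
\begin{proof}
Put $K=M_0(\Gamma)\succeq0$. The operators $\omega_i=\Gamma(\rho_i^{\otimes n})/\Tr[K\rho_i^{\otimes n}]$ are states with $\omega_i\succeq\frac13\kappa^{-m}\id$. Choose $L$ so that, for all $m\geq1$, the stochastic matrix $C_{ij}=\Tr[E_j\rho_i^{\otimes Lm}]$ is within $\frac16\kappa^{-m}$ of the identity in the maximum row sum norm. Then $C^{-1}$ is within $\frac13\kappa^{-m}$ of the identity, and its rows sum to $1$. Hence each $\omega_j'=\sum_l(C^{-1})_{jl}\omega_l$ is a state. Since $\sum_jC_{ij}\omega'_j=\omega_i$, the symmetrization of
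\[
Z\otimes Z'\mapsto\Tr[KZ]\sum_j\Tr[E_jZ']\,\omega_j'
\]
has the required marginals.
\end{proof}

The next lemma pays this constant factor on only one block out of $k+1$.

\begin{lemma}\label{lem:exact}
Let $\cP,\cN,\cQ$ be symmetric CP maps of size $(n,m)$, with $m\geq1$, such that $\cP-\cN$ is exact. Suppose that, for an integer $k\ge1$,
\[
|\cP-\cN-\cQ|\le\tfrac16\,\big(6|\cP+\cN|\big)^{-k}.
\]
Then there is an exact CP map of size $((k+1)n+Lm,\,(k+1)m)$.
\end{lemma}
\begin{proof}
Put $\cS=\cP-\cN$, $\cT=\cP+\cN$, $\cE=\cS-\cQ$ and $\beta=1/(6|\cT|)\le1/6$. Add the two telescoping identities
\[
\cS^{k+1}-\cQ^{k+1}=\cE\sum_{l=0}^k\cS^l\cQ^{k-l},\qquad
\cQ^{k+1}-(\beta\cT)^{k+1}=(\cQ-\beta\cT)\sum_{l=0}^k\beta^l\cT^l\cQ^{k-l}.
\]
With $\Gamma_l^\pm=\cQ-\beta\cT\pm\beta^{-l}\cE$, the result is
\begin{equation}\label{eq:identity}
\cS^{k+1}=(\beta\cT)^{k+1}+\sum_{l=0}^k\beta^l\cQ^{k-l}
\left(\frac{\cT^l+\cS^l}{2}\,\Gamma_l^++\frac{\cT^l-\cS^l}{2}\,\Gamma_l^-\right).
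\end{equation}
The maps $\cT^l\pm\cS^l$ are polynomials in $\cP,\cN$ with nonnegative coefficients, so they are CP. Further,
\[
|\Gamma_l^\pm-\cS|\le|\cE|+\beta|\cT|+\beta^{-k}|\cE|\le1/2 .
\]
Multiply Equation \eqref{eq:identity} by $\Tr^{Lm}$, and replace each $\Gamma_l^\pm\Tr^{Lm}$ by the CP map of Lemma \ref{lem:costly}. The right side becomes CP. Its marginals do not change, because the marginals of a product depend only on those of its factors. The left side is exact.
\end{proof}

\section{Conversion of compound quantum sources}

\subsection*{Achievability result}

\begin{theorem}\label{thm:ach}
Let $\rho,\tau$ be families of full rank states, with the $\rho_i$ distinct, and let $R>0$. If $\D_{w,c}(\rho)\ge R\,\D_{w,c}(\tau)$ for all $w$ and $c$, then $R(\rho\to\tau)\ge R$.
\end{theorem}

\noindent\emph{Outline of the proof:} Exactness prescribes the symbol on a union of linear subspaces. The loop inequalities allow us to extend it with controlled growth, which gives an exact map $\cP-\cN$ (Lemma \ref{lem:signed}). We then filter $\cP$ to isolate individual types, and reassemble the pieces into a nearly exact CP map $\cQ$ (Lemma \ref{lem:approx}). Lemma \ref{lem:exact} finishes the argument.

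\begin{lemma}\label{lem:signed}
Suppose that the $\rho_i$ are linearly independent and that $\D_{w,c}(\rho)\ge\D_{w,c}(\tau)$ for all $w,c$. Then there are symmetric CP maps $\cP_n,\cN_n$ of size $(n,n)$ such that $\cP_n-\cN_n$ is exact and $|\cP_n+\cN_n|\le e^{o(n)}$.
\end{lemma}
\begin{proof}
By linear independence there is a trace preserving and Hermiticity preserving linear map that sends each $\rho_i$ to $\tau_i$. Let $\ell(Z,W)$ be its symbol. Let $\Sigma$ be the union of the subspaces $\{Z\in\C\rho_i\}$, for $1\le i\le s$, and $\{W\in\C\id\}$. A symmetric map of size $(n,n)$ is exact if and only if its symbol equals $\ell^n$ on $\Sigma$.

\medskip
\noindent{\bf A bound on $\Sigma$:} Put
\[
\phi(Z,W)=\min_{a,b}\log\big(\|Z\|_{\rho,ab}\|W\|^*_{\tau,ab}\big),
\]
and let $u\le\phi$ be the function in Fact \ref{f:pol}. It satisfies $u(\alpha Z,\alpha'W)=u(Z,W)+\log|\alpha\alpha'|$ for scalars $\alpha,\alpha'$. For nonzero $Z,W$ we claim that
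\begin{equation}\label{eq:ulow}
u(Z,W)\ge\inf_w\log\big(\|Z\|_{\rho,w}\|W\|^*_{\tau,w}\big).
\end{equation}
Given an analytic disc centred at $(Z,W)$, choose measurably a minimizing pair $ab$ at each boundary point. The terms in the minimum differ by bounded amounts. So this choice can be replaced by a loop, with an arbitrarily small change in the integral. The second part of Lemma \ref{lem:interp}, applied to both coordinates of the disc, gives Equation \eqref{eq:ulow}.

By duality and the hypothesis, every loop satisfies
\begin{align*}
|\ell(\rho_i,W)|=|\Tr[W\tau_i]|&\le\|\tau_i\|_{\tau,w}\|W\|^*_{\tau,w}\le\|\rho_i\|_{\rho,w}\|W\|^*_{\tau,w},\\
|\ell(Z,\id)|=|\Tr Z|&\le\|Z\|_{\rho,w}\|\id\|^*_{\rho,w}\le\|Z\|_{\rho,w}\|\id\|^*_{\tau,w}.
\end{align*}
Hence $|\ell|\le e^u$ on $\Sigma$. In particular $u$ is not identically $-\infty$.

\medskip
\noindent{\bf Extension:} We have $|\ell|<1$ on $\Sigma\cap\Omega$, where $\Omega=\{u<0\}$. By Fact \ref{f:cartan}, some analytic function $f$ on $\Omega$ equals $1/(1-\ell)$ on $\Sigma\cap\Omega$. Let $p_n$ be the part of bidegree $(n,n)$ in the Taylor series of $f$ at the origin. Then $p_n=\ell^n$ on $\Sigma$.

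The domain $\Omega$ is star-shaped and invariant under separate phases on $Z$ and $W$. So on $\Omega$, $p_n$ is a Fourier coefficient of $f$ with respect to these phases. For $\eps>0$, each compact set $\{\|Z\|_{\rho,ab}\le e^{-\eps},\ \|W\|^*_{\tau,ab}\le1\}$ lies in $\Omega$. Thus $|p_n|\le C_\eps$ on these sets, for all $n$. Homogeneity gives
\begin{equation}\label{eq:growth}
|p_n|\le C_ne^{n\phi},\qquad C_n=e^{o(n)}.
\end{equation}
Both $\phi$ and $\Sigma$ are invariant under $(Z,W)\mapsto(Z^\dagger,W^\dagger)$. After averaging $p_n$ with $\overline{p_n(Z^\dagger,W^\dagger)}$, we may therefore assume that it is the symbol of an exact Hermiticity preserving map $\cS_n$.

\medskip
\noindent{\bf Decomposition:} For $z=(X,Y)$ put
\[
\nu(z)=\min\Big\{\|X\|_2\|Y\|,\ \min_{i\ge1}\|\rho_i^{-1/2}X\|\,\|Y\tau_i^{1/2}\|_2\Big\}.
\]
H\"older's inequality and Equation \eqref{eq:growth} show that the kernel $k$ of $\cS_n$ satisfies $|k(z;z')|\le C_n\nu(z)^n\nu(z')^n$. The polynomials of bidegree $(n,n)$ form a space of dimension $J=\poly(n)$. Choose $z_1,\ldots,z_J$ in the compact set $\{\|X\|_2=\nu=1\}$ so as to maximize the modulus of the determinant of evaluations of a basis. By Cramer's rule, the Lagrange polynomials $g_l$ of these points satisfy $|g_l|\le\nu^n$. We have
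\[
k(z;z')=\sum_{l,j}k(z_l;z_j)\,g_l(z)\overline{g_j(z')},
\]
and the coefficient matrix is Hermitian with norm at most $JC_n$. Hence $k_-=JC_n\sum_lg_l(z)\overline{g_l(z')}$ and $k+k_-$ are both positive semidefinite.

Average $k_-$ over the unitary action in Fact \ref{f:kernel}, which preserves $k$ and $\nu$. We obtain a CP map $\cN_n$ such that $\cP_n=\cS_n+\cN_n$ is CP and
\[
p_{\cN_n}(XX^\dagger,Y^\dagger Y)\le J^2C_n\,\nu(X,Y)^{2n}.
\]
For a state $\sigma$, take $(X,Y)=(\sigma^{1/2},\id)$ and $(X,Y)=(\rho_i^{1/2},\sigma^{1/2}\tau_i^{-1/2})$. In each case $\nu\le1$, so $\Tr[M_c(\cN_n)\sigma^{\otimes n}]\le J^2C_n$ for all $c$. Fact \ref{f:sw}(e) gives $|\cN_n|\le e^{o(n)}$. Finally, $|\cP_n+\cN_n|\le1+2|\cN_n|$.
\end{proof}

Inserting the projector $\Pi_x$ into a map can increase its marginals exponentially. The following substitute does so at an arbitrarily small rate.

\begin{lemma}\label{lem:filter}
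For every $\theta>0$ there is $\eta>0$ such that each type $x$, of any length $n$, has a permutation invariant operator $A_x$ with these properties. It commutes with $\hat x^{\otimes n}$, and
\[
\|A_x-\Pi_x\|\le e^{-\eta n},\qquad
\|G^{\otimes n}A_x(G^{-1})^{\otimes n}\|\le e^{\theta n}\quad\text{whenever }\|G\|\|G^{-1}\|\le\kappa .
\]
\end{lemma}
\begin{proof}
We may assume $\theta\le1$. Let $x=(\lambda,U)$, and let $P_\lambda$ project onto $\cV_\lambda\otimes\cW_\lambda$. Put
\[
U_\zeta=U\,\mathrm{diag}(\zeta,\zeta^2,\ldots,\zeta^d)U^\dagger,\qquad
B(\zeta)=\zeta^{-\sum_ll\lambda_l}P_\lambda U_\zeta^{\otimes n}.
\]
Every weight of $\cV_\lambda$ other than $\lambda$ contributes a positive power of $\zeta$. So $B$ is a polynomial with $B(0)=\Pi_x$, and $\|B\|\le1$ on the circle.

Let $I$ be the arc centred at $1$ of measure $\alpha=\theta/(2\pi\kappa d)$, and put $\eta=\alpha\theta/2$. Let $g$ be the outer function with modulus $e^{-\eta}$ outside $I$ and $e^{\eta(1-\alpha)/\alpha}$ on $I$. Then $g(0)=1$, so $\int g^nB=\Pi_x$. Define $A_x=\int_Ig^nB$. The commutation and the first bound are immediate. On $I$ we have $\|GU_\zeta G^{-1}\|\le1+\pi\kappa d\alpha\le e^{\theta/2}$ and $|g|\le e^{\theta/2}$. Since $P_\lambda$ commutes with $G^{\otimes n}$, the second bound follows.
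\end{proof}

\begin{lemma}\label{lem:approx}
Assume the hypotheses of Lemma \ref{lem:signed}, and that each $\tau_i$ has distinct eigenvalues. Let $\delta>0$ and $n=m+\lceil\delta m\rceil$. There is $\eta_0>0$ such that, for all large $m$, some symmetric CP map $\cQ$ of size $(n,m)$ satisfies $\|M_c(\cQ)-\id\|\le e^{-\eta_0m}$ for all $c$.
\end{lemma}
\begin{proof}
We use only that $\id\preceq M_c(\cP_k)\preceq e^{o(k)}\id$ for all $c$. Fix $\gamma>0$ such that, for $i\ne j$ and large $\ell$, we have $\F(\rho_i,\rho_j)^2<e^{-\gamma}$ and $\Tr[E_i\rho_j^{\otimes\ell}]\le e^{-\gamma\ell}$. Fix $\delta_1\in(0,1/2)$ with $\kappa^{\delta_1}\le e^{\gamma\delta/2}$.

For $r>0$, let $X_i$ be the set of input types of length $n$ with $\F(\hat x,\rho_i)>1-r$. Let $Y_i$ be the set of output types of length $m$ with $\F(\hat y,\tau_i)>1-r$. We take $r$ small enough that the $X_i$ are disjoint. Call a list $(T_0,\ldots,T_s)$ \emph{reachable} if it is within $e^{-\eta'm}$ of the marginals of a symmetric CP map of size $(n,m)$. Here $\eta'>0$ must be independent of $m$ and of the types involved. In the following claims, entries that are not mentioned are zero.

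\begin{claim}\label{c:in}
For every $r>0$ and $x\notin\bigcup_iX_i$, the list $T_0=\Pi_x$ is reachable.
\end{claim}
\begin{claim}\label{c:out}
For every $r>0$, $i\geq1$ and $y\notin Y_i$, the list $T_i=\Pi_y$ is reachable.
\end{claim}
\begin{claim}\label{c:typ}
If $r$ is small enough, then for $x\in X_i$ and $y\in Y_i$ the list $T_0=\Tr[\Pi_y\tau_i^{\otimes m}]\,\Pi_x$, $T_i=\Tr[\Pi_x\rho_i^{\otimes n}]\,\Pi_y$ is reachable.
\end{claim}

Fix $r$ as in Claim \ref{c:typ}. Integrate the three kinds of list against $dx$, $dy$ and $dx\,dy$, and add them. By Fact \ref{f:sw}(a,d), the numbers $\int_{X_i}\Tr[\Pi_x\rho_i^{\otimes n}]dx$ and $\int_{Y_i}\Tr[\Pi_y\tau_i^{\otimes m}]dy$ are exponentially close to $1$. So the sum is exponentially close to $(\id,\ldots,\id)$. The lists of marginals of symmetric CP maps form a convex cone, and the distance to a convex cone is sublinear. The measures have polynomial mass, so the sum is also exponentially close to this cone. This proves the lemma, given the claims.

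In their proofs all estimates are uniform in the types. For an output type $y$ of length $\ell$, write $\omega_y=(\tau_i^{1/2})^{\otimes\ell}\Pi_y(\tau_i^{1/2})^{\otimes\ell}$.

\medskip
\noindent{\bf Proof of Claim \ref{c:in}:} Split $x=(\lambda,U)$ in proportion $m/n$, and let $k\in[m,m+d^2]$ be the length of $x'$. By Fact \ref{f:sw}(b), $\Pi_{x'}M_0(\cP_k)\Pi_{x'}=h\Pi_{x'}$ with $h\ge1$. Take $A=A_{x'}$ from Lemma \ref{lem:filter} with $\theta=r\delta/4$, and put $\Lambda=h^{-1}\cP_k^{A,\id}$. By Fact \ref{f:sandwich},
\[
\|M_0(\Lambda)-\Pi_{x'}\|\le e^{-\eta k+o(m)},\qquad|\Lambda|_j\le e^{2\theta m+o(m)}\quad(j\ge1).
\]
These bounds persist when we discard $k-m$ outputs. The functional $Z\mapsto\Tr[\Pi_{x''}Z]$ has $M_0=\Pi_{x''}$. By Fact \ref{f:sw}(d), its other marginals are at most $e^{-2r\delta m+o(m)}$. Multiply $\Lambda$ by this functional and by $f_\lambda/(f_{\lambda'}f_{\lambda''})$. Fact \ref{f:sw}(c) and Equation \eqref{eq:split} give the claim.

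\medskip
\noindent{\bf Proof of Claim \ref{c:out}:} Split $y=(\mu,V)$ in proportion $1-\delta_1$, and let $k$ be the length of $y'$. We have $\Pi_{y'}M_i(\cP_k)\Pi_{y'}=h\Pi_{y'}$ with $h\ge1$. Take $\theta=\min\{r\delta_1,\gamma\delta\}/8$, and put
\[
B=(\tau_i^{1/2})^{\otimes k}A_{y'}(\tau_i^{-1/2})^{\otimes k},\qquad\Lambda=h^{-1}\cP_k^{\id,B}.
\]
Lemma \ref{lem:filter} with $G=\tau_c^{-1/2}\tau_i^{1/2}$ gives $[B]_c\le e^{\theta k}$. So $|\Lambda|\le e^{2\theta m+o(m)}$. Also, $M_i(\Lambda)=h^{-1}A_{y'}M_i(\cP_k)A_{y'}^\dagger$ is within $e^{-\eta k+o(m)}$ of $\Pi_{y'}$. The map
\[
\Gamma(Z)=\frac{\Tr[E_iZ]}{\Tr[E_i\rho_i^{\otimes(n-k)}]}\;\omega_{y''}
\]
of size $(n-k,m-k)$ satisfies
\[
M_i(\Gamma)=\Pi_{y''},\qquad|\Gamma|_0\le e^{-2r\delta_1m+o(m)},\qquad
|\Gamma|_j\le2e^{-\gamma\delta m}\kappa^{\delta_1m}\le2e^{-\gamma\delta m/2}\quad(j\ne0,i).
\]
As before, $\frac{f_\mu}{f_{\mu'}f_{\mu''}}\Lambda\Gamma$ proves the claim.

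\medskip
\noindent{\bf Proof of Claim \ref{c:typ}:} Fix $\theta=\gamma\delta/16$, and let $\eta$ be given by Lemma \ref{lem:filter} for both dimensions. Below, $\eps$ denotes a positive quantity, not always the same, that becomes arbitrarily small on taking $r$ small and then $m$ large. The map $\cR_{x,y}(Z)=\Tr[\Pi_xZ]\,\omega_y$ has the required marginals $0$ and $i$, and both have norm at most $1$. We approximate these two while making the others small. Write $x=(\lambda,U)$ and $y=(\mu,V)$.

Split $x$ in proportion $(1-\delta_1)m/n$, and let $k$ be the length of $x'$. Put $\sigma=\cP_k(\Pi_{x'})/f_{\lambda'}$. Then $\Tr\,\sigma\ge1$. Fact \ref{f:sw}(b) gives $\Pi_{x'}/f_{\lambda'}\preceq e^{\eps k}\rho_i^{\otimes k}$, and hence $\sigma\preceq e^{\eps k}\tau_i^{\otimes k}$. By Fact \ref{f:sw}(a,d), some type $y_0=(\mu',V_0)$ of length $k$ satisfies
\[
e^{-o(k)}\le\Tr[\Pi_{y_0}\sigma]\le e^{\eps k}\,\F(\hat y_0,\tau_i)^{2k}.
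\]
Thus both $\hat y_0$ and $\hat y$ are within $\eps$ of $\tau_i$.

The eigenvalues of $\tau_i$ are positive and distinct, and $m-k=\delta_1m+O(1)$ with $\delta_1$ fixed. Therefore $\mu''=\mu-\mu'$ is a diagram, and $\mu''/(m-k)$ is within $\eps$ of the spectrum of $\tau_i$. We can also choose the phases of the columns of $V_0$ so that $\|VV_0^\dagger-\id\|\le\eps$. Put $y'=(\mu',V)$ and $y''=(\mu'',V)$. Let $\Lambda$ be $\cP_k$ followed by conjugation with $(VV_0^\dagger)^{\otimes k}$. Then $|\Lambda|\le e^{\eps m}$.

Let $K=\tau_i^{1/2}(\hat y')^{-1/2}$, which is within $\eps$ of $\id$. Define
\[
A=A_{x'},\qquad A'=\Pi_{x'},\qquad B=K^{\otimes k}A_{y'},\qquad B'=K^{\otimes k}\Pi_{y'}.
\]
By the symmetry of $\Lambda$ and Fact \ref{f:sw}(a,b),
\[
\Lambda^{A',B'}=h\,\cR_{x',y'},\qquad h=\Tr[\Pi_{y_0}\sigma]\,e^{kH(\mu'/k)}/f_{\mu'}\ge e^{-o(m)}.
\]
An operator $T$ that commutes with $(\hat x')^{\otimes k}$ has $[T]_i\le e^{\eps k}\|T\|$, because $\hat x'$ is within $\eps$ of $\rho_i$. The same holds on the output with $\hat y'$. So for $c\in\{0,i\}$, Fact \ref{f:sandwich} applies with $C=e^{\eps m}$ and $\xi=e^{-\eta k+\eps m}$. The map $\Lambda'=h^{-1}\Lambda^{A,B}$ therefore satisfies
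\[
|\Lambda'-\cR_{x',y'}|_c\le e^{-\eta m/2+\eps m}\quad(c=0,i),\qquad|\Lambda'|\le e^{4\theta m+\eps m}.
\]
By Fact \ref{f:sw}(a,c) and the continuity of $H$, we have $\cR_{x,y}=h'\cR_{x',y'}\cR_{x'',y''}$ with $h'\le e^{\eps m}$. For $j\ne0,i$,
\[
|\cR_{x'',y''}|_j\le\F(\hat x'',\rho_j)^{2(n-k)}\kappa^{m-k}\le e^{-\gamma\delta m/2}.
\]
Hence the marginals $0$ and $i$ of $h'\Lambda'\cR_{x'',y''}$ are within $e^{-\eta m/2+\eps m}$ of those of $\cR_{x,y}$. Its other marginals are at most $e^{-\gamma\delta m/4+\eps m}$. Since $\eta$ was fixed before $r$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
We proceed in three steps.

First assume the hypotheses of Lemma \ref{lem:approx}. Take $\cQ$ from that lemma, and put $\cP=\cP_m\Tr^{n-m}$ and $\cN=\cN_m\Tr^{n-m}$. Then $|\cP-\cN-\cQ|\le e^{-\eta_0m}$, whereas $|\cP+\cN|\le e^{o(m)}$. For each fixed $k$, Lemma \ref{lem:exact} applies when $m$ is large. It gives
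\[
R(\rho\to\tau)\ge\frac{k+1}{(k+1)(1+\delta)+L}.
\]
Letting $k\to\infty$ and $\delta\to0$, we obtain $R(\rho\to\tau)\ge1$.

Next we remove the assumption on the eigenvalues. For small $t>0$ put $\tau_i'=(1-t)\tau_i+t\omega$. A generic state $\omega$ gives each $\tau'_i$ distinct eigenvalues. By Theorem \ref{thm:conv} below, whose proof is independent, $\D_{w,c}(\tau)\ge\D_{w,c}(\tau')$. So the first step gives $R(\rho\to\tau')\ge1$. For the conversion $\tau'\to\tau$, delete repeated states from both families, and take
\[
\cP(Z)=\frac{Z}{1-t},\qquad\cN(Z)=\frac{t\,\Tr[Z]}{1-t}\,\omega,\qquad\cQ(Z)=Z.
\]
The map $\cP-\cN$ is exact. As $t\to0$ we have $|\cP+\cN|\to1$ and $|\cP-\cN-\cQ|\to0$, while $L$ stays bounded. Lemma \ref{lem:exact} gives $R(\tau'\to\tau)\ge(k+1)/(k+1+L)$ for each $k$ and all small enough $t$. Composing the two conversions yields $R(\rho\to\tau)\ge1$.

Finally, take a positive rational number $m_0/n_0\le R$ with $n_0\ge s$. The states $\rho_i^{\otimes n_0}$ are linearly independent. Indeed, for each $i$ a product of $n_0$ linear functionals vanishes at all the other $\rho_j$ and not at $\rho_i$. By additivity (Theorem \ref{thm:conv}), the second step applies to $\rho^{\otimes n_0}$ and $\tau^{\otimes m_0}$. Hence $R(\rho\to\tau)\ge m_0/n_0$.
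\end{proof}

\subsection*{Converse bound}

\begin{theorem}\label{thm:conv}
On full rank families, each $\D_{w,c}$ is nonnegative, additive under tensor products, and nonincreasing under trace preserving $2$-positive maps. Consequently $R(\rho\to\tau)\le\D_{w,c}(\rho)/\D_{w,c}(\tau)$ whenever $\D_{w,c}(\tau)>0$.
\end{theorem}
\begin{proof}
Spectral factors and Schatten norms are multiplicative under tensor products, which gives additivity.

Let $\Lambda$ be trace preserving and $2$-positive, with $\Lambda(\rho_i)=\tau_i$. By H\"older's inequality and the polar decomposition, $\|Z\|_{\rho,ab}\le1$ if and only if $Z=\sigma^{1/2}K\sigma'^{1/2}$ with $\|K\|\le1$. Here $\sigma=\rho_a$ if $a\ge1$, and $\sigma$ is some state if $a=0$. The state $\sigma'$ depends on $b$ in the same way. Equivalently,
\[
\begin{pmatrix}\sigma&Z\\Z^\dagger&\sigma'\end{pmatrix}\succeq0 .
\]
Applying $\Lambda$ to each block shows that $\|\Lambda(Z)\|_{\tau,ab}\le\|Z\|_{\rho,ab}$. Now extend $Z$ by the first part of Lemma \ref{lem:interp}, and apply the second part to $\Lambda(Z(\cdot))$. This gives $\|\Lambda(Z)\|_{\tau,w}\le\|Z\|_{\rho,w}$ for every loop.

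Taking $Z=\rho_i$ proves monotonicity for $c=i$. For $c=0$,
\[
|\Tr Z|=|\Tr\Lambda(Z)|\le\|\id\|^*_{\tau,w}\|Z\|_{\rho,w},
\]
so $\|\id\|^*_{\rho,w}\le\|\id\|^*_{\tau,w}$. All the divergences vanish in dimension one, so the choice $\Lambda=\Tr$ shows that they are nonnegative. Finally, Equation \eqref{eq:task} implies $n\D_{w,c}(\rho)\ge m\D_{w,c}(\tau)$.
\end{proof}

\noindent{\bf Necessity of the cyclic order:} The order of the labels matters, and not only their proportions. Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices and put
\[
\rho_1=\tfrac12(\id+\eps\mathsf X),\qquad\rho_2=\tfrac12(\id+\eps\mathsf Y),\qquad\rho_3=\tfrac12(\id+\tfrac12\mathsf Z).
\]
We show that $R(\rho\to\rho^T)<1$ for small $\eps>0$. Any two of these states are jointly unitarily equivalent to their transposes, so no pairwise divergence can detect this.

Let $b$ take the values $0,1,2$ on three equal arcs in counterclockwise order, and put $a(\zeta)=b(\bar\zeta)$. Then $p=3$ and $\Phi(\zeta)=\Psi(\bar\zeta)^\dagger$. So $\D_{w,3}=\frac13\log\Tr[(\rho_3K^{-1})^3]$, where $K=\Psi(0)^\dagger\Psi(0)$. Dropping the factors $\frac12$ in $\rho_1,\rho_2$ only rescales $K$. We may thus work with the weight $A=\id,\ \id+\eps\mathsf X,\ \id+\eps\mathsf Y$ on the three arcs.

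The block Toeplitz operator of $A$ is $T_A=T_\Psi^\dagger T_\Psi$, so $K^{-1}$ is the corner block of $T_A^{-1}$. In terms of the Fourier coefficients $\hat A_k$, the Schur complement formula gives
\[
K=\hat A_0-\sum_{k\ge1}\hat A_k^\dagger\hat A_k+O(\eps^3)
=\id+\frac\eps3(\mathsf X+\mathsf Y)-\eps^2(c_0\id+c_1\mathsf Z)+O(\eps^3),
\]
where $c_0$ is a constant and
\[
c_1=2\sum_{k\ge1}\frac{\sin^2(\pi k/3)}{\pi^2k^2}\sin\frac{2\pi k}3
=\frac{3\sqrt3}{4\pi^2}\Big(1-\frac1{2^2}+\frac1{4^2}-\frac1{5^2}+\cdots\Big)>0 .
\]
For $\rho^T$, the signs of $\mathsf Y$ and $c_1$ are reversed. A diagonal unitary takes $\mathsf X-\mathsf Y$ to $\mathsf X+\mathsf Y$ and fixes $\rho_3$. Therefore
\[
\D_{w,3}(\rho)-\D_{w,3}(\rho^T)=2c_1\eps^2\,\Tr[\rho_3^3\mathsf Z]/\Tr[\rho_3^3]+O(\eps^3)>0 .
\]
Theorem \ref{thm:conv} gives $R(\rho^T\to\rho)<1$. Complex conjugation of the Kraus operators shows that $R(\rho\to\rho^T)$ has the same value.

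\section{Application: additive divergences and compound channels}

Theorems \ref{thm:ach} and \ref{thm:conv} immediately give the following.

\begin{corollary}\label{cor:two}
Let $\rho,\tau$ be full rank families, with the $\rho_i$ distinct. If a trace preserving $2$-positive map takes each $\rho_i$ to $\tau_i$, then $R(\rho\to\tau)\ge1$.
\end{corollary}

\begin{corollary}\label{cor:all}
Let $\mathbb D$ be a real valued function on full rank families of $s$ states, in all finite dimensions. It is additive and nonincreasing under channels if and only if it lies in the closure, for the topology of pointwise convergence, of the finite nonnegative combinations of loop divergences.
\end{corollary}
\begin{proof}
One direction is Theorem \ref{thm:conv}. Suppose that $\mathbb D$ is additive and monotone but lies outside this closed convex cone. By separation, there are finitely many families $\sigma^{(l)}$ and reals $c_l$ with
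\[
\sum_lc_l\D_{w,c}(\sigma^{(l)})\ge0\quad\text{for all }w,c,\qquad\sum_lc_l\mathbb D(\sigma^{(l)})<0 .
\]
Loop divergences are nonnegative, so a small increase of the $c_l$ preserves both conditions. We may thus assume that the $c_l$ are rational, and that some family of distinct states has a positive coefficient. Clear the denominators, and put
\[
\rho=\bigotimes_{c_l>0}(\sigma^{(l)})^{\otimes c_l},\qquad\tau=\bigotimes_{c_l<0}(\sigma^{(l)})^{\otimes|c_l|}.
\]
Theorem \ref{thm:ach} gives $R(\rho\to\tau)\ge1$. Additivity and monotonicity then give $\mathbb D(\rho)\ge\mathbb D(\tau)$, a contradiction.
\end{proof}

Call a compound channel $\{\cN^{(i)}\}_{i=1}^s$ \emph{covariant} if every generalized Pauli operator $P$ on the input has a unitary $U_P$, independent of $i$, with $\cN^{(i)}(PZP^\dagger)=U_P\cN^{(i)}(Z)U_P^\dagger$. A \emph{simulation} is a circuit, independent of $i$, that makes $n$ possibly adaptive calls to $\cN^{(i)}$ and implements $(\mathcal M^{(i)})^{\otimes m}$ exactly. It has access to both the inputs and the outputs.

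\begin{corollary}\label{cor:chan}
Let $\{\cN^{(i)}\}$ and $\{\mathcal M^{(i)}\}$ be covariant compound channels with full rank Choi states $\rho_i$ and $\tau_i$, and let the $\cN^{(i)}$ be distinct. The supremum of $m/n$ over simulations equals the infimum in the main theorem.
\end{corollary}
\begin{proof}
One call to a channel prepares one copy of its Choi state. Conversely, teleportation through the Choi state followed by the correction $U_P^\dagger$ implements one call \cite{BDSW}. Neither step depends on $i$. So the supremum is $R(\rho\to\tau)$.
\end{proof}

\subsection*{Conclusion}

We have determined the exact conversion rate between finite families of full rank quantum states, and with it all the additive divergences of such families that obey data processing. Full rank is used in the spectral factorization and in the estimates involving $\kappa$. Finiteness is used in Lemma \ref{lem:costly} and in the extension from $\Sigma$. We leave open the cases of singular states, infinite families and general compound channels. We also do not know how many arcs are needed to approximate the rate to a given accuracy.

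\end{document}
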